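\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Adaptive estimation in regression models for weakly dependent data:\\ the critical order of dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
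A process is weakly dependent of order $k$ when covariances involving at most $k$ observations decay exponentially with the time gap. We study how large $k$ must be for a regression function of unknown H\"older regularity to be estimated at the rates of independent data. For the $q$-th power of the $L_p$ loss, with $p,q\ge2$, order $\max(p,q)$, rounded up to an even integer, suffices when the regularity is known. We prove that the order needed for adaptation is the product $pq$, up to rounding. It equals $pq$ when this number is a multiple of $4$, and it equals $4\lceil p/2\rceil$ for the squared loss and every $p\ge1$. For the pointwise risk no finite order suffices. We describe the attainable rates for every $k\ge4$, show that they are reached by a Goldenshluger--Lepski rule with a penalty depending on $k$, and deduce that the usual logarithmic price holds if and only if $k$ is at least of order $\log n$. The lower bounds apply to all estimators.
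\end{abstract}

\tableofcontents

\section{Introduction}

We consider the estimation of $r$ from dependent observations $\{(X_i,Y_i)\}_{i=1:n}$ of the model $Y_i=r(X_i)+\varepsilon_i$, where the $X_i$ have a known density $g$ and $r$ has H\"older regularity $\beta$. Two kinds of results are available for such problems, and their hypotheses are quite different. If $\beta$ is known, the mean squared error of a kernel estimator involves only pairs of observations, and a condition on pairs is enough to obtain the rate $n^{-\beta/(2\beta+1)}$ (see \cite{Bosq,JSR}). If $\beta$ is unknown, the proofs rest on exponential inequalities or on coupling, and they ask that groups of observations of arbitrary size decorrelate.

The difference is clearly visible in the article of Bertin, Ferm\'{\i}n and Padrino \cite{BFP}, which is our starting point. Their dependence coefficient is a supremum of covariances between a function of $u$ earlier variables and a function of $v$ later ones. Their minimax bound uses $u=v=1$. Their adaptive bound, for a bandwidth selected by the Goldenshluger--Lepski (GL) method \cite{GL}, uses every $u$ and $v$, through the Bernstein inequality of \cite{DN}. Conditions on groups of every size are also assumed for the pointwise risk in \cite{BK,BFP2}, and for integrated risks in \cite{TV,BCV,GW,AJ}. These works give sufficient conditions. They leave open whether adaptation really requires more than minimax estimation, and how much more.

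We answer this question by keeping the exponential decay and imposing it only for $u+v\le k$. We call $k$ the order of the condition.

First, we consider the risk $(\E\|\hat r-r\|_p^q)^{1/q}$, with $p\ge1$ and $q\ge2$. Let $k^*(p,q)$ be the smallest order at which adaptation is possible, and let $\bar p=\max(p,2)$. Theorem \ref{T1} states that
$$2\lceil \bar pq/2\rceil\le k^*(p,q)\le 4\lceil \bar pq/4\rceil .$$
The two bounds differ by at most $2$. The upper one is the exact value when $q=2$, when $p\le2$, and when $\bar pq$ is a multiple of $4$. For the usual risk $\E\|\hat r-r\|_p^p$ with $p$ even, order $p$ therefore suffices if $\beta$ is known, while order $p^2$ is necessary and sufficient if it is not. Some values are given below.
\begin{center}
\begin{tabular}{lcccccc}
\hline
$(p,q)$ & $(2,2)$ & $(3,2)$ & $(3,3)$ & $(4,4)$ & $(5,4)$ & $(6,6)$\\
order sufficient for known $\beta$ & 2 & 4 & 4 & 4 & 6 & 6\\
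critical order $k^*(p,q)$ & 4 & 8 & 12 & 16 & 20 & 36\\
\hline
\end{tabular}
\end{center}

Second, we consider the pointwise risk of \cite{BFP}. For independent data, adaptation costs a logarithmic factor \cite{Lep,BL}. At any fixed order it costs a power of $n$. Theorem \ref{T2} gives a one-parameter family of GL estimators such that every estimator is dominated by a member of the family, simultaneously for all $\beta$, up to a constant and an explicit remainder. The constants do not depend on $k$. It follows that the rate of \cite{BFP} is attainable if and only if $k$ grows at least like $\log n$.

Finally, Theorem \ref{T3} exhibits the obstruction on a single process. For each $k$ there is a stationary, absolutely regular, $k$-wise independent process with the following property. Any estimator that adapts to all small $\beta>0$ on independent data estimates the zero function, on this process, more slowly than every negative power of $n$.

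We impose the dependence condition on the pairs $(X_i,\varepsilon_i)$. The upper bounds thus cover the model of \cite{BFP}, where the noise is i.i.d.\ and independent of the design. In the lower bounds the design is i.i.d.\ and the dependence is carried by the noise. They say nothing about i.i.d.\ or martingale noise, for which other arguments are available \cite{DG}.

Several ideas are borrowed. Thresholding a whole resolution level, with an estimate of its norm interpolated between even powers, is due to Kerkyacharian, Picard and Tribouley \cite{KPT}. Bounding cumulants through the largest time gap is classical (see \cite{DN}). Priors made of sparse bumps with random signs come from minimax testing \cite{Ing}. The use of linear programming duality and hypercontractivity to complete a law on the discrete cube into a $k$-wise uniform one is due to O'Donnell and Zhao \cite{OZ}, and the sharpness of tail bounds under limited independence is studied in \cite{BS}. The additions here are the thresholding rule that works at the critical order, the bounds on nonnegative polynomials that produce the multiples of $4$, and a transfer from the cube to regression that keeps the noise exactly Gaussian.

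Section \ref{S:model} gives the model and Section \ref{S:proc} the two estimators. The results are in Section \ref{S:res}. Appendix \ref{A:tech} contains the technical lemmas, Appendix \ref{A:up} the proofs of the oracle inequalities, and Appendix \ref{A:low} the construction of the unfavourable processes.

\section{Model}\label{S:model}

The observations are $(X_1,Y_1),\dots,(X_n,Y_n)$, with
$$Y_i=r(X_i)+\varepsilon_i .$$
We write $Z_i=(X_i,\varepsilon_i)$ for $i\in\mathbb Z$. For each $i$, the variable $X_i$ has the known density $g$, and $\varepsilon_i$ is $N(0,\sigma^2)$ and independent of $X_i$, with $\sigma>0$. The design satisfies the following hypotheses.
\begin{description}
\item[$(H_1)$] $0<g_{\inf}\le g\le g_{\sup}<\infty$ on $[0,1]$.
\item[$(H_2)$] For $i\ne j$, the pair $(X_i,X_j)$ has a density bounded by $Q$ on $[0,1]^2$, where $Q\ge g_{\sup}^2$.
\end{description}
For integers $k\ge2$ and $G\ge1$, the dependence coefficient of order $k$ at gap $G$ is
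$$\alpha^{(k)}_G=\sup\frac{\left|\cov\big(F_1(Z_{i_1},\dots,Z_{i_u}),F_2(Z_{j_1},\dots,Z_{j_v})\big)\right|}{4\|F_1\|_\infty\|F_2\|_\infty}.$$
The supremum is over $u+v\le k$, over indices with $\min_t j_t-\max_t i_t\ge G$, and over bounded measurable $F_1,F_2$. We fix $a\in(0,1)$ and assume:
\begin{description}
\item[$(H_3)$] $\alpha_G^{(k)}\le a^G$ for all $G\ge1$.
\end{description}
The set of processes satisfying $(H_1)$--$(H_3)$ is denoted by $\mathcal L_k$. It decreases with $k$.

\begin{example}
Suppose that the design satisfies $(H_1)$ and $(H_2)$ and has strong mixing coefficients at most $a^G$, and that the noise is i.i.d.\ and independent of the design. This is the setting of \cite{BFP}. Conditioning on the noise shows that the process belongs to every $\mathcal L_k$.
\end{example}

\begin{example}
Suppose that the process is $k$-wise independent, meaning that any $k$ of the $Z_i$ are independent. Then $\alpha^{(k)}_G=0$ for all $G\ge1$, and under $(H_1)$ the process belongs to $\mathcal L_k$. All our lower bounds use strictly stationary processes of this kind.
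\end{example}

The regression function satisfies:
\begin{description}
\item[$(H_4)$] $|r|\le r_{\sup}$ on $[0,1]$, where $r_{\sup}>0$.
\end{description}

\begin{definition}[H\"older class]
Fix $L>0$. For $\beta>0$, let $l$ be the largest integer strictly smaller than $\beta$. The class $\Sigma(\beta)$ consists of the $l$ times differentiable functions satisfying $(H_4)$ and $|r^{(l)}(s)-r^{(l)}(t)|\le L|s-t|^{\beta-l}$ for all $s,t\in\R$.
\end{definition}

Let $\|\cdot\|_p$ be the norm of $L_p[0,1]$, and fix $x\in(0,1)$. The maximal risks are
$$R_{p,q}(\hat r,\beta,k)=\sup\big(\E\|\hat r-r\|_p^q\big)^{1/q},\qquad R_x(\hat r,\beta,k)=\sup\E\big(\hat r(x)-r(x)\big)^2,$$
where both suprema are over $r\in\Sigma(\beta)$ and $(Z_i)\in\mathcal L_k$. We put $\rho_n(\beta)=n^{-\beta/(2\beta+1)}$, the minimax rate for independent data \cite{Tsy}. The law of one observation $(X_i,Y_i)$ is denoted by $P_r$, so that $P_r^n$ is the law of an i.i.d.\ sample. For a given process, $\PP_0$ and $\E_0$ refer to the sample obtained when $r=0$.

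\begin{definition}[Critical order]
The order $k$ allows adaptation for $(p,q)$ if, for all $0<\beta_-<\beta_+$, there are estimators $\hat r_n$ such that
$$\limsup_{n\to\infty}\ \sup_{\beta_-\le\beta\le\beta_+}\frac{R_{p,q}(\hat r_n,\beta,k)}{\rho_n(\beta)}<\infty .$$
The critical order $k^*(p,q)$ is the smallest such $k$.
\end{definition}

\section{Statistical Procedure}\label{S:proc}

Fix $0<\beta_-<\beta_+$ and an integer $m_0\ge\beta_+$, and put
$$h_{\min}=n^{-1/(2\beta_-+1)},\qquad h_{\max}=n^{-1/(2\beta_++1)}.$$
Both procedures use the responses $\bar Y_i$ obtained by clipping $Y_i$ at $\pm(r_{\sup}+\sigma\log^2n)$. The function $\bar r(t)=\E(\bar Y_i\mid X_i=t)$ satisfies, for large $n$,
\begin{equation}\label{clip}
\sup_{[0,1]}|\bar r-r|\le\E\big[|\varepsilon_1|\one_{\{|\varepsilon_1|>\sigma\log^2n\}}\big]\le n^{-\beta_+}.
\end{equation}

\subsection{Estimation on the interval}\label{S:glob}

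We assume $p\ge2$. For $p<2$ we use the estimator designed for $p=2$. Put
$$m=2\lceil pq/4\rceil,\qquad \lambda=\frac{m-p}{m-2}\quad(\lambda=1\text{ if }m=2).$$
Then $m$ is even, $m\ge pq/2\ge\max(p,q)$, $\lambda\in[0,1]$ and $p=2\lambda+m(1-\lambda)$.

For $d$ a power of $2$, let $\mathcal S_d$ be the space of piecewise polynomials of degree at most $m_0$ on the regular partition of $[0,1]$ into $d$ cells. Let $\mathcal W_d$ be its orthogonal complement in $\mathcal S_{2d}$. By dilating and translating fixed bases of $\mathcal S_1$ and $\mathcal W_1$, we give each of these spaces an orthonormal basis $(\phi_\nu)_{\nu\in I}$ with $|I|=(m_0+1)d$. Each $\phi_\nu$ is supported in one cell and bounded by $C\sqrt d$. For $y,y'\in\R^I$ we use the normalized notation
$$|y|_s=\Big(\frac1{|I|}\sum_\nu|y_\nu|^s\Big)^{1/s},\qquad |y|_\infty=\max_\nu|y_\nu|,\qquad\langle y,y'\rangle=\frac1{|I|}\sum_\nu y_\nu y'_\nu .$$
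Thus $|y|_s$ is nondecreasing in $s$, and
\begin{equation}\label{synth}
\Big\|\sum_\nu y_\nu\phi_\nu\Big\|_p\le C\sqrt d\,|y|_p .
\end{equation}

Let $n_1=\lfloor n/2\rfloor$. The two halves of the sample give two unbiased estimators of $\theta_\nu=\sqrt n\int\bar r\phi_\nu$:
$$y_\nu=\frac{\sqrt n}{n_1}\sum_{i\le n_1}\frac{\bar Y_i\phi_\nu(X_i)}{g(X_i)},\qquad y'_\nu=\frac{\sqrt n}{n-n_1}\sum_{i>n_1}\frac{\bar Y_i\phi_\nu(X_i)}{g(X_i)}.$$
In $\mathcal W_d$ we put $u_d=d^{1/p-1/2}$ and
\begin{equation}\label{rule}
T=\big(\langle y,y'\rangle\vee u_d\big)^{\lambda}\,\big(|y|_m^m\big)^{1-\lambda},\qquad
\hat\theta=y\,\one\big\{T\ge\gamma\vee3^{-m}|y|_p^p\big\},
\end{equation}
where $\gamma$ is a constant. Let $d_0$ be the largest power of $2$ not exceeding $1/h_{\max}$, and let $d_1$ be the smallest power of $2$ not below $1/h_{\min}$. The estimator is
$$\tilde r=\frac1{\sqrt n}\sum_{\phi_\nu\in\mathcal S_{d_0}}y_\nu\phi_\nu+\frac1{\sqrt n}\sum_{d_0\le d<d_1}\ \sum_{\phi_\nu\in\mathcal W_d}\hat\theta_\nu\phi_\nu .$$

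The statistic $T$ estimates the bound $|\theta|_2^{2\lambda}|\theta|_m^{m(1-\lambda)}$ on $|\theta|_p^p$ given by H\"older's inequality. At order $2m$ we control $m$ moments of the quadratic statistic and two moments of the statistic of degree $m$. Each factor of $T$ therefore uses all of the available order.

\subsection{Estimation at a point}\label{S:point}

We use a kernel satisfying:
\begin{description}
\item[$(H_5)$] $K$ is bounded and supported in $[-1,1]$, $\int K=1$, and $\int t^jK(t)dt=0$ for $1\le j\le m_0$.
\end{description}
As in \cite{BFP}, but with clipped responses, let
$$\hat r_h(x)=\frac1{nh}\sum_{i=1}^n\frac{\bar Y_i}{g(X_i)}K\Big(\frac{x-X_i}h\Big).$$
For $k\ge4$, put $\kappa=2\lfloor k/2\rfloor$ and
$$\Lambda_k(t)=\min_{j\in[4,\kappa]}\ j\,t^{2/(j-2)},\qquad t\ge1,$$
where $j$ ranges over real numbers. This function is continuous and increasing, with $\Lambda_k(1)=4$ and $\Lambda_k(2t)\le2\Lambda_k(t)$. Moreover,
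\begin{equation}\label{Lam}
4t^{2/(\kappa-2)}\le\Lambda_k(t)\le\kappa t^{2/(\kappa-2)},\qquad\text{and}\quad\Lambda_k(t)\le e^2(4+\log t)\ \text{ if }\kappa\ge4+\log t .
\end{equation}
For $H\in[h_{\min},h_{\max}]$, let $\mathcal H=\{2^{-i}H:i\ge0\}\cap[h_{\min}/2,H]$ and, for a constant $\gamma$,
$$V(h)=\gamma\sqrt{\frac{\Lambda_k(H/h)}{nh}},\qquad A(h)=\max_{h'\in\mathcal H,\ h'\le h}\big\{|\hat r_h(x)-\hat r_{h'}(x)|-2V(h')\big\}_+ .$$
The GL bandwidth $\hat h$ minimizes $A(h)+2V(h)$ over $\mathcal H$. We write $\hat r^H(x)=\hat r_{\hat h}(x)$.

Neither procedure depends on $\beta$ or $L$.

\section{Results}\label{S:res}

Below, $c$ and $C$ are positive constants, and $\Xi_n$ stands for a quantity of the form $C(\log n)^C$. All statements are for $n$ large enough. The conventions on constants are given in Appendix \ref{A:const}. We fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, supported in $[-1/2,1/2]$, with $\varphi(0)=1$.

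\subsection{The critical order for integrated risks}

The first proposition is an oracle inequality for one resolution level. It is proved in Appendix \ref{A:P1}.

\begin{proposition}\label{P1}
Let $p,q\ge2$, and assume $(H_1)$--$(H_4)$ with $k=2m$. If $\gamma$ is large enough, then in each space $\mathcal W_d$ with $d_0\le d<d_1$,
$$\E|\hat\theta-\theta|_p^q\le C\,(1\wedge|\theta|_\infty)^q+\Xi_n\,d^{-q/2}.$$
\end{proposition}

The second proposition says that pure noise can imitate a random signal with a probability that is only polynomially small. Given $\beta>1$ and $\zeta\in(0,1)$, put
$$d=\lfloor n^{1/(2\beta+1+\zeta)}\rfloor,\qquad\delta=c_1d^{-\beta},\qquad r_\omega(t)=\delta\sum_{l=1}^d\omega_l\,\varphi\big(dt-l+\tfrac12\big).$$
Here $c_1>0$ is small enough for $r_\omega$ to belong to $\Sigma(\beta)$ for all $\omega\in\{-1,0,1\}^d$. The $\omega_l$ are drawn independently, with $\PP(\omega_l=1)=\PP(\omega_l=-1)=f/2$.

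\begin{proposition}\label{P2}
Let $k\ge2$, and let $(f,w)$ be one of the following pairs:
\begin{itemize}
\item[(a)] $f=d^{-1/2}$ and $w=\zeta\lfloor k/2\rfloor$;
\item[(b)] $f=1$ and $w=\zeta\lfloor k/2\rfloor+\lfloor k/4\rfloor$;
\item[(c)] if $k=4\ell+3$ with $\ell\ge1$: $f=d^{-1/2}$ and $w=\max\{2\ell\zeta,\ (2\ell+1)\zeta-1/(2\ell)\}$.
\end{itemize}
There is a stationary $k$-wise independent process such that, uniformly over events $\mathcal A$ of the sample,
$$\PP_0(\mathcal A)\ge c\,d^{-w}\big(\E_\omega P^n_{r_\omega}(\mathcal A)-o(1)\big).$$
\end{proposition}

The proof is in Appendix \ref{A:P2}.

\begin{theorem}\label{T1}\textbf{(Critical order)}
Let $1\le p<\infty$, $2\le q<\infty$ and $\bar p=\max(p,2)$.
\begin{itemize}
\item[(i)] If $k\ge4\lceil\bar pq/4\rceil$, then $R_{p,q}(\tilde r,\beta,k)\le C\rho_n(\beta)$ for all $\beta\in[\beta_-,\beta_+]$.
\item[(ii)] If $k<2\lceil\bar pq/2\rceil$, there are $0<\beta<\beta'$ and $\eta>0$ such that every estimator $\hat r$ satisfies
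$$\max\left\{\frac{R_{p,q}(\hat r,\beta,k)}{\rho_n(\beta)},\ \frac{R_{p,q}(\hat r,\beta',k)}{\rho_n(\beta')}\right\}\ge n^\eta .$$
\item[(iii)] If $q=2$, or $p\le2$, or $p=q=3$, the conclusion of (ii) holds for every $k<4\lceil\bar pq/4\rceil$.
\end{itemize}
In particular, $k^*(p,q)=\bar pq$ when $\bar pq$ is a multiple of $4$, and $k^*(p,2)=4\lceil p/2\rceil$ for every $p\ge1$.
\end{theorem}

\begin{remark}
When $\beta$ is known, any even order $k\ge\max(p,q)$ suffices. Indeed, by \eqref{synth} and Lemma \ref{L1}(iii), the linear estimator in $\mathcal S_d$ with $d\asymp n^{1/(2\beta+1)}$ has risk at most $C\rho_n(\beta)$. The product $pq$ can be understood as follows. At resolution $d$, an adaptive estimator must react to $\sqrt d$ bumps with signal-to-noise ratio slightly above $d^{1/(2p)}$. A $k$-wise independent noise can imitate these bumps with probability about $d^{-k/(2p)}$, and a false alarm costs $(d/n)^{q/2}$. The product stays below $n^{-q/2}$ exactly when $k\ge pq$.
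\end{remark}

\begin{remark}
When $\lceil\bar pq/2\rceil$ is odd and (iii) does not apply, the theorem leaves three consecutive candidates for $k^*(p,q)$. We do not determine the exact value in those cases.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) We may assume $p\ge2$ and $k=2m$. Let $r\in\Sigma(\beta)$ and $D=n^{1/(2\beta+1)}$, so that $d_0\le D\le d_1$. By Taylor's formula and \eqref{clip}, for $d\le d_1$ the function $\bar r$ is within $Cd^{-\beta}$ of $\mathcal S_d$ in supremum norm. Hence the projection of $\bar r$ on $\mathcal S_{d_1}$ is uniformly within $Cd_1^{-\beta}$ of $r$, and in $\mathcal W_d$ we have $|\theta|_\infty\le C\sqrt n\,d^{-\beta-1/2}$. In $\mathcal S_{d_0}$, Lemma \ref{L1}(iii) gives $\E|y-\theta|_p^q\le C$. By \eqref{synth}, Minkowski's inequality and Proposition \ref{P1},
$$\big(\E\|\tilde r-r\|_p^q\big)^{1/q}\le Cd_1^{-\beta}+C\sqrt{\frac{d_0}n}+\sum_{d_0\le d<d_1}\Big\{C\min\Big(\sqrt{\frac dn},\,d^{-\beta}\Big)+\frac{\Xi_n}{\sqrt n}\Big\}.$$
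The sum has $O(\log n)$ terms, and the minima decrease geometrically on both sides of $d=D$. The right-hand side is therefore at most $C\rho_n(\beta)$.

(ii) and (iii). We first show that a case of Proposition \ref{P2} can be chosen with
\begin{equation}\label{choice}
w<q/2,\qquad\text{and}\qquad\zeta>1/p\ \text{ if }f=d^{-1/2}.
\end{equation}
\begin{itemize}
\item If $p\le2$ and $k<4\lceil q/2\rceil$, then $\lfloor k/4\rfloor<q/2$. We use (b) with $\zeta$ small. This covers both (ii) and (iii) for $p\le2$.
\item If $p>2$ and $k<2\lceil pq/2\rceil$, then $\lfloor k/2\rfloor/p<q/2$. We use (a) with $\zeta$ slightly above $1/p$.
\item If $p>2$ and $q=2$, it is enough to treat $k=4\ell+3$ with $\ell=\lceil p/2\rceil-1$. Then $2\le2\ell<p$, and (c) gives $w<1$ for any $\zeta\in(1/p,1/(2\ell))$.
\item If $p=q=3$, it is enough to treat $k=11$. In (c), $w$ tends to $17/12<3/2$ as $\zeta$ decreases to $1/3$.
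\end{itemize}

Let $\Delta_n=c\,\delta f^{1/p}$ with $c$ small. Since $fd\to\infty$, we have $\|r_\omega\|_p\ge2\Delta_n$ with probability tending to one. From $n\asymp d^{2\beta+1+\zeta}$ and \eqref{choice},
$$\frac{\Delta_n}{\rho_n(\beta)}\asymp d^{\beta\zeta/(2\beta+1)}f^{1/p},\qquad\Delta_n\asymp\sqrt{\frac dn}\,d^{\zeta/2}f^{1/p}\ge\sqrt{\frac dn}.$$
By \eqref{choice}, we can fix $\beta>1$ so large that the first ratio grows like a positive power of $n$.

If $R_{p,q}(\hat r,\beta,k)>\Delta_n/2$, there is nothing more to prove. Otherwise, let $\mathcal A=\{\|\hat r\|_p\ge\Delta_n\}$. The i.i.d.\ process belongs to $\mathcal L_k$, so Markov's inequality gives $\E_\omega P^n_{r_\omega}(\mathcal A)\ge1/2-o(1)$. The zero function belongs to every $\Sigma(\beta')$. Proposition \ref{P2} therefore gives
$$R_{p,q}(\hat r,\beta',k)\ge\Delta_n\,\PP_0(\mathcal A)^{1/q}\ge c\,n^{-1/2}d^{1/2-w/q}.$$
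The exponent of $d$ is positive, while $\rho_n(\beta')=n^{-1/2}n^{1/(4\beta'+2)}$. It remains to take $\beta'$ large and $\eta$ small.
\end{proof}

\subsection{Oracle inequality and attainable rates at a point}

For $k\ge4$, $\beta\in[\beta_-,\beta_+]$ and $H\in[h_{\min},h_{\max}]$, define
$$\psi_{n,k}(\beta,H)=\min_{0<h\le H}\Big\{h^{2\beta}+\frac{\Lambda_k(H/h)}{nh}\Big\}.$$
In the next two propositions and in Theorem \ref{T2}, the constants and the required size of $n$ do not depend on $k$. The propositions are proved in Appendices \ref{A:P3} and \ref{A:P4}.

\begin{proposition}\label{P3}\textbf{(Oracle inequality)}
Assume $(H_1)$--$(H_5)$ with $k\ge4$. Let $B(h)$ be the maximum of $|\E\hat r_{h'}(x)-r(x)|$ over $h'\in\mathcal H$, $h'\le h$. If $\gamma$ is large enough, then
$$\E\big(\hat r^H(x)-r(x)\big)^2\le C\min_{h\in\mathcal H}\Big\{B(h)^2+\frac{\Lambda_k(H/h)}{nh}\Big\}+C\frac{\log n}{nH}.$$
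\end{proposition}

\begin{proposition}\label{P4}
There are $c_1,c_2>0$ with the following property. Let $k\ge4$, $\beta\in[\beta_-,\beta_+]$, $0<h\le h_{\max}$ and $t\ge1$ satisfy $nh^{2\beta+1}\le\Lambda_k(t)$. Then $r=c_1h^\beta\varphi((\cdot-x)/h)$ belongs to $\Sigma(\beta)$, and there is a stationary $k$-wise independent process such that, for every event $\mathcal A$,
$$P_r^n(\mathcal A)\ge0.9\quad\Longrightarrow\quad\PP_0(\mathcal A)\ge\frac{c_2}{t\,\Lambda_k(t)}.$$
\end{proposition}

\begin{theorem}\label{T2}\textbf{(Attainable rates)}
Let $k\ge4$.
\begin{itemize}
\item[(i)] For every $H\in[h_{\min},h_{\max}]$ and all $\beta\in[\beta_-,\beta_+]$,
$$R_x(\hat r^H,\beta,k)\le C\,\psi_{n,k}(\beta,H)+C\frac{\log n}{nH}.$$
\item[(ii)] For every estimator $\hat r$ there is $H\in[h_{\min},h_{\max}]$ such that, for all $\beta\in[\beta_-,\beta_+]$,
$$R_x(\hat r,\beta,k)\ge c\,\psi_{n,k}(\beta,H).$$
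\end{itemize}
\end{theorem}

\begin{remark}
Write $H=n^{-1/(2b+1)}$. For fixed $\beta<b$ the remainder in (i) is negligible, and the two bounds agree up to a constant. They always agree up to a factor $\log n$, because $\psi_{n,k}\ge1/(nH)$. For fixed $k$, with $\vartheta=2/(\kappa-2)$, \eqref{Lam} gives
$$\psi_{n,k}(\beta,H)\asymp n^{-\frac{2\beta}{2b+1}\cdot\frac{2b+1+\vartheta}{2\beta+1+\vartheta}}\quad(\beta\le b),\qquad\psi_{n,k}(\beta,H)\asymp n^{-\frac{2b}{2b+1}}\quad(\beta\ge b).$$
At a fixed order, an estimator can thus be minimax for one regularity only, and it loses a power of $n$ for each of the others.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) By $(H_5)$, Taylor's formula and \eqref{clip}, we have $B(h)\le Ch^\beta$. Restricting the minimum in $\psi_{n,k}$ to $h\ge h_{\min}$ changes it by a factor at most $2$, because $h_{\min}^{2\beta}\le1/(nh_{\min})$ and $\Lambda_k(H/h)/(nh)$ decreases with $h$. Rounding $h$ down to $\mathcal H$ costs a factor at most $4$. Proposition \ref{P3} gives the result.

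(ii) Let $v=\sup_{\mathcal L_k}\E_0\hat r(x)^2$, so that $R_x(\hat r,\beta,k)\ge v$ for all $\beta$. Let $\epsilon=c_1^2c_2/32$, and let $H$ be the point of $[h_{\min},h_{\max}]$ closest to $\epsilon/(nv)$. Fix $\beta$.

Suppose first that $H=h_{\min}$ or $nH^{2\beta+1}<1$. Then $H<h_{\max}$, so $v\ge\epsilon/(nH)$. Also $H^{2\beta}\le1/(nH)$, so $\psi_{n,k}(\beta,H)\le5/(nH)\le5v/\epsilon$.

Suppose now that $H>h_{\min}$ and $nH^{2\beta+1}\ge1$. Then $v\le\epsilon/(nH)$. By continuity there is $h\in(0,H]$ with $4nh^{2\beta+1}=\Lambda_k(t)$, where $t=H/h$. For this $h$ we have $\psi_{n,k}(\beta,H)\le5h^{2\beta}$. Take $r$ as in Proposition \ref{P4}, and put $\delta=r(x)=c_1h^\beta$. If the mean squared error under $P_r^n$ were at most $\delta^2/40$, the event $\{|\hat r(x)|\ge\delta/2\}$ would have $P^n_r$-probability at least $0.9$. This would give
$$v\ge\frac{\delta^2}4\cdot\frac{c_2}{t\,\Lambda_k(t)}=\frac{c_1^2c_2}{16\,nH}>\frac\epsilon{nH},$$
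a contradiction. Hence $R_x(\hat r,\beta,k)\ge\delta^2/40\ge c\,\psi_{n,k}(\beta,H)$.
\end{proof}

\begin{corollary}\label{C1}
Let $k_n\ge4$. There are estimators satisfying
$$R_x(\hat r_n,\beta,k_n)\le C\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+1}}\quad\text{for all }\beta\in[\beta_-,\beta_+]$$
if and only if $\liminf k_n/\log n>0$.
\end{corollary}

\begin{proof}
If $k_n\ge c\log n$, then \eqref{Lam} gives $\Lambda_{k_n}(t)\le C\log n$ for $t\le n$. We apply Theorem \ref{T2}(i) with $\beta_++1$ in place of $\beta_+$, and with $H$ equal to the corresponding $h_{\max}$.

Conversely, assume the bound, and take $H$ from Theorem \ref{T2}(ii). The bound at $\beta_+$ forces $H\ge c\,h_{\max}/\log n$. Let $h$ attain the minimum in $\psi_{n,k_n}(\beta_-,H)$. The bound at $\beta_-$ forces $h\le C(\log n/n)^{1/(2\beta_-+1)}$, and then $\Lambda_{k_n}(H/h)\le C\log n$. Since $H/h\ge n^c$, there is $j\le k_n$ with $j\,n^{2c/j}\le C\log n$. The number $s=(\log n)/j$ thus satisfies $e^{2cs}\le Cs$, so it is bounded.
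\end{proof}

The unfavourable processes above depend on $n$. The last theorem uses a single process for all sample sizes and all regularities. It is proved in Appendix \ref{A:T3}.

\begin{theorem}\label{T3}\textbf{(A single process)}
For every $k\ge2$ there is a strictly stationary, absolutely regular, $k$-wise independent process, with i.i.d.\ design, having the following property. Let $\beta>0$, and suppose that for i.i.d.\ data the estimators $\hat r_n(x)$ have maximal mean squared error at most $n^{-2\beta/(2\beta+1)+o(1)}$ over $\Sigma(\beta)$. Then, on this process,
$$\E_0\hat r_n(x)^2\ge n^{-2\beta/(2\beta+1)-o(1)}.$$
If the hypothesis holds for arbitrarily small $\beta>0$, then $\E_0\hat r_n(x)^2\ge n^{-o(1)}$.
\end{theorem}

\appendix
\section{Technical results}\label{A:tech}

\subsection{Constants}\label{A:const}

The constants, and the required size of $n$, may depend on $g_{\inf}$, $g_{\sup}$, $Q$, $a$, $\sigma$, $r_{\sup}$, $L$, $\beta_\pm$, $x$, $K$, $\varphi$, $\gamma$ and the bases. For integrated risks they may also depend on $p$, $q$, $k$ and on the parameters $\beta,\zeta$ of Proposition \ref{P2}. In the proof of Theorem \ref{T3} they may also depend on $k$, $\beta$ and $\eta$. They never depend on the process or on $r$. Their values, and that of $\Xi_n$, may change from line to line.

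\subsection{Statements of technical results}

The first two lemmas serve the upper bounds. We call $(\xi_\nu)_{\nu\in I}$ a \emph{local family at resolution $d$} if
$$\xi_\nu=\sqrt{\frac dn}\sum_{i=1}^nc_{\nu,i}\big\{\bar Y_i\psi_\nu(X_i)-\E[\bar Y_i\psi_\nu(X_i)]\big\},$$
where $n^c\le d\le n^{1-c}$, $|I|\le Cd$, $|c_{\nu,i}|\le3$ and $|\psi_\nu|\le C\one_{J_\nu}$. Here the $J_\nu$ are subintervals of $[0,1]$ of length at most $2/d$, with $\sum_\nu\one_{J_\nu}\le C$. In each space of Section \ref{S:glob}, the coordinates of $y-\theta$ and $y'-\theta$ together form such a family. So does the single variable $\sqrt{nh}\,(\hat r_h(x)-\E\hat r_h(x))$ for $h\in\mathcal H$, with $d=1/h$.

\begin{lemma}\label{L1}
Under $(H_1)$--$(H_4)$, a local family satisfies the following bounds, with constants that do not depend on $k$.
\begin{itemize}
\item[(i)] For $2\le j\le k\wedge8\log n$ and every $\nu_1$, the joint cumulants satisfy
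$$\sum_{\nu_2,\dots,\nu_j}|\cum(\xi_{\nu_1},\dots,\xi_{\nu_j})|\le(C\log n)^{6j}(d/n)^{j/2-1}.$$
\item[(ii)] $\Var\xi_\nu\le C$. If $c_{\nu,i}c_{\nu',i}=0$ for all $i$, then $|\E\xi_\nu\xi_{\nu'}|\le C(\log n)^5/d$.
\item[(iii)] $(\E\xi_\nu^j)^{1/j}\le C\sqrt j$ for even $j\le k\wedge8\log n$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L2}
Assume $(H_1)$--$(H_4)$ with $k=2m$. In $\mathcal W_d$, with $d_0\le d<d_1$, put $\xi=y-\theta$. There are nonnegative random variables $\Gamma$ and $\Delta$ such that
$$|\xi|_m^m\le C+\Gamma,\qquad\big|\langle y,y'\rangle-|\theta|_2^2\big|\le\tfrac14|\theta|_2^2+\Delta,$$
with $\E\Gamma^2\le\Xi_nd^{-1}$ and $\E\Delta^m\le\Xi_nd^{-m/2}$.
\end{lemma}

The other lemmas serve the lower bounds. Let $U$ be the uniform law on $\{-1,1\}^N$. A function on this cube is written $F(s)=\sum_S\hat F(S)s^S$, where $s^S=\prod_{i\in S}s_i$. Let $\mathcal P_k$ be the space of functions with $\hat F(S)=0$ for $|S|>k$, and let $\mathcal P_k^+$ be the set of nonnegative $F\in\mathcal P_k$ with $\E_UF=1$. A law is $k$-wise uniform if it agrees with $U$ on $\mathcal P_k$, that is, if any $k$ coordinates are independent fair signs.

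We use two standard facts. The first is the hypercontractive inequality $(\E_UF^2)^{1/2}\le e^k\E_U|F|$ for $F\in\mathcal P_k$ (\cite[Theorem 9.22]{OD}). With the Cauchy--Schwarz inequality it gives, for $F\in\mathcal P_k^+$ and any real numbers $a_S$,
\begin{equation}\label{hyper}
\Big|\sum_{|S|\le k}\hat F(S)a_S\Big|\le e^k\Big(\sum_{|S|\le k}a_S^2\Big)^{1/2}.
\end{equation}
The second is Farkas' lemma: a linear form on $\mathcal P_k$ that is nonnegative on nonnegative functions is integration against a nonnegative measure on the cube. We also note that, for $\tau\in\R^N$ with Euclidean norm $\|\tau\|$,
\begin{equation}\label{elem}
\sum_{|S|=j}(\tau^S)^2\le\|\tau\|^{2j}/j! .
\end{equation}

\begin{lemma}\label{L3}
Split $\{1,\dots,N\}$ into $d$ groups, possibly empty. Let $z\ge1$, and let $\tau\in[-1,1]^N$ satisfy $\sum\tau_i^2\le z$ within each group. Draw $\omega$ as in Proposition \ref{P2}. Given $\omega$, draw independent signs $s_i$ with mean $\omega_l\tau_i$ for $i$ in group $l$. Let $\pi$ be the resulting law of $s$. For every $F\in\mathcal P_k^+$, with $C$ depending only on $k$:
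\begin{itemize}
\item[(a)] if $f=d^{-1/2}$, then $\E_\pi F\le Cz^{\lfloor k/2\rfloor}$;
\item[(b)] if $f=1$, then $\E_\pi F\le Cz^{\lfloor k/2\rfloor}d^{\lfloor k/4\rfloor}$;
\item[(c)] if $f=d^{-1/2}$ and $k=4\ell+3$ with $\ell\ge1$, then $\E_\pi F\le C\big(z^{2\ell}+d^{-1/(2\ell)}z^{2\ell+1}\big)$.
\end{itemize}
\end{lemma}

To pass from signs to regression data, we let a sign choose between two Gaussian variables. Let $r$ be a bounded measurable function. Let $X$, $\varsigma$, $\varsigma'$ be independent, with $X$ of density $g$ and $\varsigma,\varsigma'$ standard normal. Put
$$W_\rho(t)=e^{\rho t-\rho^2/2}-1,\qquad\rho=r(X)/\sigma,\qquad\tau^\circ=W_\rho(\varsigma)-W_\rho(\varsigma'),$$
and let $\tau$ be $\tau^\circ$ clipped to $[-1,1]$. For a measurable $\iota:\R\to\{-1,0,1\}$, draw a sign $s$ with conditional mean $\iota(X)\tau$. The \emph{output} is $(X,\sigma\varsigma)$ if $s=1$, and $(X,\sigma\varsigma')$ if $s=-1$. Its law is denoted by $\mathsf Q_\iota$.

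\begin{lemma}\label{L4}
Assume $\sup|r|\le\delta\le\sigma$. Then:
\begin{itemize}
\item[(i)] $\E(\tau^2\mid X)\le Cr(X)^2$;
\item[(ii)] for $\iota\equiv1$ and every $j\ge1$, $\TV(\mathsf Q_1^n,P_r^n)\le C_j\,n\delta^j$;
\item[(iii)] for every $\iota$, $\TV(\mathsf Q_\iota^n,P_{\iota r}^n)\le C\sqrt n\,\delta^2$.
\end{itemize}
\end{lemma}

Now take $N$ independent copies of $(X,\varsigma,\varsigma')$. We call them the \emph{environment}, and write $\tau=(\tau_1,\dots,\tau_N)$ for the corresponding vector. Let $\iota$ be drawn at random from a finite set, independently of the environment. Given the environment and $\iota$, draw independent signs with means $\iota(X_i)\tau_i$. Let $\pi$ be the law of these signs given the environment alone.

\begin{lemma}\label{L5}
Let $B\ge1$, and let $\mathcal G$ be an event of the environment on which $\E_\pi F\le B$ for all $F\in\mathcal P_k^+$. There is a $k$-wise independent block $(Z_1,\dots,Z_N)$, with marginals $P_0$ and i.i.d.\ design, with the following property. For every $n\le N$ and every event $\mathcal A$, each run of $n$ consecutive terms belongs to $\mathcal A$ with probability at least
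\begin{equation}\label{block}
B^{-1}\big(\E_\iota\mathsf Q_\iota^n(\mathcal A)-\PP(\mathcal G^c)\big).
\end{equation}
If $N\ge2n$, there is a stationary $k$-wise independent process for which $\PP_0(\mathcal A)$ is at least one half of \eqref{block}, for every $\mathcal A$.
\end{lemma}

\subsection{Proofs of technical results}

\subsubsection{Proof of Lemma \ref{L1}}

Recall that
\begin{equation}\label{cum}
\cum(U_1,\dots,U_j)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{\mathcal B\in\Pi}\E\prod_{t\in\mathcal B}U_t,
\end{equation}
where $\Pi$ runs over the partitions of $\{1,\dots,j\}$, and that $\sum_\Pi|\Pi|!\le j^j$. Cumulants are multilinear. For $j\ge2$ they are unchanged by centring, and they vanish when the variables split into two independent groups. Conversely, a joint moment is the sum, over all partitions, of the products of the cumulants of the blocks.

(i) Fix times $i_1,\dots,i_j$, and put $U_t=\bar Y_{i_t}\psi_{\nu_t}(X_{i_t})$. Then $|U_t|\le M\one_{J_{\nu_t}}(X_{i_t})$ with $M=C\log^2n$. We sum over $\nu_2,\dots,\nu_j$ inside the expectations in \eqref{cum}, and use $\PP(X_i\in J_{\nu_1})\le C/d$. This gives
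$$\sum_{\nu_2,\dots,\nu_j}|\cum(U_1,\dots,U_j)|\le(CjM)^j/d .$$

Let $G$ be the largest gap between consecutive terms of the ordered times. If $G\ge1$, replace the variables on the two sides of this gap by independent copies of the two groups. The cumulant becomes zero. By $(H_3)$, each expectation in \eqref{cum} changes by at most $4M^{|\mathcal B|}a^G$. Hence $|\cum(U_1,\dots,U_j)|\le4j^jM^ja^G$. There are at most $(Cd)^{j-1}$ choices of $\nu_2,\dots,\nu_j$, and $d\le n$. The two bounds together give
$$\sum_{\nu_2,\dots,\nu_j}|\cum(U_1,\dots,U_j)|\le(CjM)^jd^{-1}\min(1,n^ja^G).$$

At most $j!\,n(G+1)^{j-1}$ tuples of times have largest gap $G$. For $G\ge2j\log n/|\log a|$ we have $n^ja^G\le a^{G/2}$, so that
$$\sum_{G\ge0}(G+1)^{j-1}\min(1,n^ja^G)\le(Cj\log n)^j .$$
By multilinearity, the sum in (i) is at most $(d/n)^{j/2}(Cj^3\log^3n)^j\,n/d$. We conclude with $j\le8\log n$.

(ii) The terms with equal times contribute at most $Cd\,\E[Y_1^2\one_{J_\nu}(X_1)]\le C$ to the variance. For distinct times at distance $G$, $(H_1)$--$(H_3)$ bound the covariance by $CM^2\min(d^{-2},a^G)$. These terms contribute at most
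$$CdM^2\sum_{G\ge1}\min(d^{-2},a^G)\le C(\log n)^5/d$$
to $|\E\xi_\nu\xi_{\nu'}|$. Both claims follow.

(iii) Let $\mathsf c_i$ be the $i$-th cumulant of $\xi_\nu$. We have $\mathsf c_1=0$ and $\mathsf c_2\le C$. For $3\le i\le j$ we have $i/2-1\ge i/6$, so (i) gives
$$|\mathsf c_i|\le\big\{(C\log n)^6(d/n)^{1/6}\big\}^i\le j^{-i/2}.$$
The number $\E\xi_\nu^j/j!$ is the coefficient of $t^j$ in $\exp(\sum_{i\le j}\mathsf c_it^i/i!)$. Replacing $\mathsf c_i$ by $|\mathsf c_i|$ and evaluating at $t=\sqrt j$, we obtain $\E\xi_\nu^j\le j!\,j^{-j/2}e^{Cj+e}\le(Cj)^{j/2}$. \qed

\subsubsection{Proof of Lemma \ref{L2}}

Put $\xi'=y'-\theta$. We start with a general bound. Consider a product of at most $k$ variables arranged in rows, where every variable of row $t$ is $\xi_{\nu_t}$ or $\xi'_{\nu_t}$. Its expectation is a sum, over partitions without singletons, of products of cumulants. For a given partition, join two rows when some block meets both. We claim that, for each connected component,
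\begin{equation}\label{tree}
\sum_{(\nu_t)}\ \prod_{\mathcal B}|\cum(\mathcal B)|\le\Xi_n\,d,
\end{equation}
where the sum is over the indices of its rows and the product is over its blocks.

To see this, choose a root row. Order the blocks so that each one meets the root or a row met by an earlier block. Going through the blocks in reverse order, sum over the indices of the rows, other than the root, that the current block is the first to meet. One index of that block stays fixed, so Lemma \ref{L1}(i) bounds each such sum by $\Xi_n$. The final sum over the index of the root has at most $Cd$ terms. This proves \eqref{tree}.

Take $\Gamma=\big||\xi|_m^m-\E|\xi|_m^m\big|$. By Lemma \ref{L1}(iii), $\E|\xi|_m^m\le C$. Since $m$ is even, $|I|\,|\xi|_m^m=\sum_\nu\xi_\nu^m$. The variance of this sum involves two rows of length $m$, and only the partitions that connect them. By \eqref{tree} it is at most $\Xi_nd$. Hence $\E\Gamma^2\le\Xi_n/d$.

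The moment $\E(\sum_\nu\xi_\nu\xi'_\nu)^m$ involves $m$ rows of length two. A component with one row contributes at most $\sum_\nu|\E\xi_\nu\xi'_\nu|\le\Xi_n$, by Lemma \ref{L1}(ii). There are at most $m/2$ other components. Hence $\E\langle\xi,\xi'\rangle^m\le\Xi_nd^{-m/2}$.

Next, use $|\theta_{\nu_1}\cdots\theta_{\nu_j}|\le j^{-1}\sum_t|\theta_{\nu_t}|^j$ and Lemma \ref{L1}(i). For $2\le j\le k$, the $j$-th cumulant of $\sum_\nu\theta_\nu\xi_\nu$ is at most
$$\Xi_n\sum_\nu|\theta_\nu|^j\le\Xi_n\Big(\sum_\nu\theta_\nu^2\Big)^{j/2}$$
in absolute value. Thus $\E\langle\theta,\xi\rangle^{2m}\le\Xi_nd^{-m}|\theta|_2^{2m}$, and the same holds for $\xi'$.

Finally, $\langle y,y'\rangle-|\theta|_2^2=\langle\theta,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$. We can therefore take
$$\Delta=|\langle\xi,\xi'\rangle|+\langle\theta,\xi+\xi'\rangle^2/|\theta|_2^2,$$
where the last term is zero if $\theta=0$. \qed

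\subsubsection{Proof of Lemma \ref{L3}}

Put $M=\lfloor k/2\rfloor$ and $v=\tau/\sqrt z$. For a set $S$, let $S_l$ be its intersection with group $l$. For $b=(b_1,\dots,b_M)\in\R^M$, with the convention $b_0=1$, define
$$\Phi(b)=\sum_S\hat F(S)\,v^S\prod_{l=1}^db_{|S_l|/2},$$
where the sum is over the sets with $|S|\le k$ and all $|S_l|$ even. The odd moments of $\omega_l$ vanish, and its positive even moments equal $f$. Hence
$$\E_\pi F=\Phi(fz,fz^2,\dots,fz^M).$$
Give $b_j$ the weight $j$. Every monomial of $\Phi$ then has weight at most $M$. We establish two properties of $\Phi$.

\emph{Bounded coefficients.} By \eqref{elem}, the sum of $(v^S)^2$ over the nonempty even subsets of one group is at most $\sum_{j\ge1}1/(2j)!<1$. By \eqref{hyper},
$$|\Phi(b)|\le e^k(1+|b|_\infty^2)^{d/2}.$$
So $|\Phi|\le C$ on $\{|b|_\infty\le d^{-1/2}\}$. All norms are equivalent on polynomials of bounded degree in $M$ variables. Therefore $\Phi$ has coefficients bounded by $C$ as a polynomial in the variables $\sqrt d\,b_j$.

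\emph{Positivity.} We claim that $\Phi(b)\ge0$ whenever $|b|_\infty\le e^{-k}$. On the functions $F'$ of degree at most $k$ of the signs of one group, consider the linear form
$$F'\longmapsto\sum_{|S|\text{ even}}\hat F'(S)\,v^Sb_{|S|/2}.$$
It maps $1$ to $1$. If $F'\ge0$ has mean one, \eqref{hyper} shows that its value is at least $1-e^k|b|_\infty\ge0$. By Farkas' lemma, the form is the expectation under a probability law. The number $\Phi(b)$ is the expectation of $F$ under the product of these laws over the groups, and the claim follows.

(a) Here $\sqrt d\,b_j=z^j$, so every term of $\Phi$ is at most $Cz^M$ in absolute value.

(b) Here $\sqrt d\,b_j=\sqrt d\,z^j$, so a monomial of ordinary degree $i$ contributes at most $Cd^{i/2}z^M$. This is enough if $M$ is even. If $M=2\ell+1$, then $\ell=\lfloor k/4\rfloor$, and the only monomial of degree greater than $2\ell$ is $b_1^M$. Positivity at the two points $(\pm e^{-k},0,\dots,0)$ shows that the coefficient of $b_1^M$ in $\Phi$ is at most $Cd^\ell$ in absolute value. The bound follows.

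(c) Here $M=2\ell+1$. Two variables of index greater than $\ell$ have total weight greater than $M$. With $b'=(b_1,\dots,b_\ell)$ we can thus write
$$\Phi(b)=\Phi_0(b')+\sum_{j>\ell}b_j\Phi_j(b'),$$
where the monomials of $\Phi_j$ have weight at most $M-j$. Positivity gives $|\Phi_j(b')|\le e^k\Phi_0(b')$ for $|b'|_\infty\le e^{-k}$. In particular $\Phi_j$ is bounded on $\{|b'|_\infty\le e^{-k}d^{-1/2}\}$, so it has bounded coefficients in the variables $\sqrt d\,b_i$. At the point $b_j=d^{-1/2}z^j$, the sum over $j>\ell$ is therefore at most $Cd^{-1/2}z^M$.

It remains to bound $P(z)$, where $P(t)=\Phi_0(d^{-1/2}t,\dots,d^{-1/2}t^\ell)$. This polynomial has degree at most $2\ell+1$ and bounded coefficients. We may assume $\sqrt d\ge e^k$, since otherwise (a) suffices. Then $t_0=(e^{-k}\sqrt d)^{1/\ell}\ge1$, and positivity gives $P(t_0)\ge0$ and $P(-t_0)\ge0$. Because $2\ell+1$ is odd, the coefficient of $t^{2\ell+1}$ is at most $C/t_0$ in absolute value. Hence $P(z)\le C(z^{2\ell}+d^{-1/(2\ell)}z^{2\ell+1})$. \qed

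\subsubsection{Proof of Lemma \ref{L4}}

Write $\|\cdot\|_{(j)}$ for the $L_j$ norm conditional on $X$. For $|\rho|\le1$, Taylor's formula gives
$$\|W_\rho(\varsigma)\|_{(j)}\le C_j|\rho|,\qquad\|W_\rho(\varsigma)-\rho\varsigma\|_{(j)}\le C_j\rho^2 .$$
The first bound proves (i).

Exchanging $\varsigma$ and $\varsigma'$ changes the sign of $\tau$. Hence the density of $\mathsf Q_\iota$ with respect to $P_0$, at $(X,\sigma\varsigma)$, is
$$1+\iota\,\E(\tau\mid X,\varsigma)=1+\iota W_\rho(\varsigma)-\iota D,\qquad D=\E(\tau^\circ-\tau\mid X,\varsigma),$$
where $\iota=\iota(X)$. The density of $P_{\iota r}$ is $1+W_{\iota\rho}(\varsigma)$.

For every $j\ge1$ we have $|\tau^\circ-\tau|\le|\tau^\circ|^j$. Thus $\E|D|\le C_j\delta^j$, which proves (ii). It also follows that $\|D\|_{(4)}\le C\rho^2$. The difference of the two densities therefore has conditional $L_4$ norm at most $C\rho^2$. Since $\|(1+W_{\iota\rho}(\varsigma))^{-1}\|_{(2)}\le C$, the Cauchy--Schwarz inequality gives $\chi^2(\mathsf Q_\iota,P_{\iota r})\le C\delta^4$. The Kullback--Leibler divergence is additive and at most $\chi^2$, so Pinsker's inequality gives (iii). \qed

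\subsubsection{Proof of Lemma \ref{L5}}

The first step is the duality argument of \cite{OZ}. On $\mathcal G$, the form $F\mapsto\E_UF-B^{-1}\E_\pi F$ is nonnegative on the nonnegative elements of $\mathcal P_k$. By Farkas' lemma it is integration against a nonnegative measure $\mu'$. Then $\mu=\mu'+B^{-1}\pi$ is a $k$-wise uniform law with $\mu\ge B^{-1}\pi$. The measure $\mu'$ is a nonnegative solution of a linear system with a fixed matrix. We choose it measurably, as the first nonnegative basic solution in a fixed order. Outside $\mathcal G$ we put $\mu=U$.

Draw the environment, then draw the signs from $\mu$, and let $Z_i$ be the outputs. Any $k$ signs are uniform given the environment. The corresponding noise variables are therefore i.i.d.\ $N(0,\sigma^2)$ and independent of $(X_1,\dots,X_N)$. If the signs were drawn from $\pi$ instead, a run of $n$ outputs would have law $\E_\iota\mathsf Q_\iota^n$. The inequality $\mu\ge B^{-1}\one_{\mathcal G}\,\pi$ gives \eqref{block}.

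Finally, concatenate independent copies of the block, and shift the result by an independent uniform element of $\{0,\dots,N-1\}$. The process obtained is stationary. Given the shift, any $k$ of its terms have law $P_0^k$, so it is $k$-wise independent. The times $1,\dots,n$ lie in a single block with probability $(N-n+1)/N\ge1/2$. \qed

\section{Oracle inequalities}\label{A:up}

\subsection{Proof of Proposition \ref{P1}}\label{A:P1}

Write $u=u_d\le1$ and $\xi=y-\theta$, and take $\Gamma$ and $\Delta$ from Lemma \ref{L2}.

\textbf{Small signals.} Assume $|\theta|_\infty\le1$, and put $b=|\theta|_\infty^2\vee u\le1$. By Lemma \ref{L2},
$$T\le C_1\,\bar T,\qquad\bar T=(b\vee\Delta)^\lambda(1\vee\Gamma)^{1-\lambda},$$
for a constant $C_1$. We take $\gamma>C_1$. Let $s=2m/p$. Then $q\le s\le m$, and
\begin{equation}\label{conj}
\frac{\lambda s}m+\frac{(1-\lambda)s}2=1 .
\end{equation}
By \eqref{rule}, $\hat\theta\ne0$ implies $\bar T>1$ and $|\hat\theta|_p^p\le3^mT$. Hence
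$$\E|\hat\theta-\theta|_p^q\le C|\theta|_\infty^q+C\,\E\big[\bar T^s\one_{\{\bar T>1\}}\big].$$
The event $\{\bar T>1\}$ is impossible if $\Delta\le b$ and $\Gamma\le1$. Three cases remain.

If $\Delta>b$ and $\Gamma>1$, then $\bar T^s=\Delta^{\lambda s}\Gamma^{(1-\lambda)s}$. By \eqref{conj} and H\"older's inequality, the contribution is at most
$$(\E\Delta^m)^{\lambda s/m}(\E\Gamma^2)^{(1-\lambda)s/2}\le\Xi_nd^{-s/2}.$$

If $\Delta>b$ and $\Gamma\le1$, then $\bar T>1$ implies $\Delta>1$ and $\bar T^s\le\Delta^m$. The contribution is at most $\Xi_nd^{-m/2}\le\Xi_nd^{-s/2}$.

If $\Delta\le b$ and $\Gamma>1$, then $\bar T>1$ implies $\lambda<1$, that is, $p>2$. Since $s\le2/(1-\lambda)$ and $\lambda/(1-\lambda)=(m-p)/(p-2)$, we get
$$\bar T^s\le\bar T^{2/(1-\lambda)}=b^{2(m-p)/(p-2)}\,\Gamma^2 .$$
The contribution is at most $\Xi_nd^{-1}b^{2(m-p)/(p-2)}$. When $b=u$, this equals $\Xi_nd^{-s/2}$. When $b=|\theta|_\infty^2$, we use $\Xi_nd^{-1/2}\le1$ and $d^{-1/2}=u^{p/(p-2)}\le b^{p/(p-2)}$. The contribution is then at most
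$$b^{(2m-p)/(p-2)}\le b^{m/p}\le|\theta|_\infty^q .$$
Since $s\ge q$, the proposition holds when $|\theta|_\infty\le1$.

\textbf{Arbitrary signals.} It remains to show that $\E|\hat\theta-\theta|_p^q\le C$ for every $\theta$. Put $R=|\theta|_p$ and $\mathcal E=|\theta|_2^2$. Let $\mathcal D$ be the event that the indicator in \eqref{rule} vanishes. Then $|\hat\theta-\theta|_p\le|\xi|_m+R\one_{\mathcal D}$, and $\E|\xi|_m^q\le C$ by Lemma \ref{L1}(iii). So we only need to bound $R^q\,\PP(\mathcal D)$, and we may assume $R^p\ge2^m\gamma$.

Suppose that $|\xi|_m\le R/2$ and $\langle y,y'\rangle\vee u\ge\mathcal E/2$. Then $|y|_m\ge|\theta|_m/2$ and $|y|_p\le3R/2$. H\"older's inequality gives
$$T\ge2^{-m}|\theta|_2^{2\lambda}|\theta|_m^{m(1-\lambda)}\ge2^{-m}R^p\ge\gamma\vee3^{-m}|y|_p^p,$$
so $\mathcal D$ does not occur.

The first of the two conditions fails with probability at most $CR^{-q}$. The second can fail only if $\mathcal E>2u$ and $\Delta>\mathcal E/4$. Assume then that $\mathcal E>2u$. The comparison of norms on $\R^I$ gives
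$$R^2\le Cd^{1-2/p}\mathcal E=C\mathcal E/u^2\le C\sqrt d\,\mathcal E/u .$$
Since $\sqrt d\,u=d^{1/p}$, Lemma \ref{L2} yields
$$R^q\,\PP(\Delta>\mathcal E/4)\le\Xi_n\,d^{q/4-m/p}(\mathcal E/u)^{q/2-m}\le\Xi_nd^{-q/4}\le C .$$
This completes the proof. \qed

\subsection{Proof of Proposition \ref{P3}}\label{A:P3}

Put $\xi_h=\hat r_h(x)-\E\hat r_h(x)$ and $T_*=\max_{h\in\mathcal H}\{|\xi_h|-V(h)\}_+$. Since $V$ decreases with $h$, we have $A(h)\le2B(h)+2T_*$. The definitions of $A$ and $\hat h$ give
$$|\hat r_{\hat h}(x)-\hat r_h(x)|\le A(h\vee\hat h)+2V(h\wedge\hat h)\le2\{A(h)+2V(h)\}.$$
Hence, for every $h\in\mathcal H$,
$$|\hat r^H(x)-r(x)|\le5\{B(h)+V(h)+T_*\}.$$

To bound $\E T_*^2$, fix $h\in\mathcal H$, put $t=H/h\le n$, and let $j$ attain the minimum in $\Lambda_k(t)$. We have $j\le\kappa\wedge\Lambda_k(t)$, so $j\le e^2(4+\log n)$ by \eqref{Lam}. The smallest even integer not below $j$ is thus at most $k\wedge8\log n$. By Lemma \ref{L1}(iii), the variable $S=\sqrt{nh}\,\xi_h$ satisfies $(\E|S|^j)^{1/j}\le C_0\sqrt j$ for a constant $C_0$. For $\gamma\ge2C_0$,
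$$\E\Big\{|S|-\gamma\sqrt{\Lambda_k(t)}\Big\}_+^2\le\frac{\E|S|^j}{\gamma^{j-2}\Lambda_k(t)^{(j-2)/2}}\le\frac{C_0^2\,j\,2^{2-j}}t\le\frac{C_0^2}t .$$
Each bandwidth therefore contributes at most $C_0^2/(nH)$ to $\E T_*^2$. There are $O(\log n)$ bandwidths. \qed

\section{Unfavourable processes}\label{A:low}

\subsection{Proof of Proposition \ref{P2}}\label{A:P2}

We apply Lemma \ref{L5} with $N=2n$, with $r=r_{(1,\dots,1)}$, and with $\iota$ equal to $\omega_l$ on the $l$-th cell of $[0,1]$ and to zero outside $[0,1]$. Then $\iota r=r_\omega$. Group the indices according to the cell containing $X_i$. Indices with $X_i\notin[0,1]$ have $\tau_i=0$ and may be put in any group.

By Lemma \ref{L4}(i), the sum of the $\tau_i^2$ over a group has mean at most $Cn\delta^2/d\le C_2d^\zeta$, where we take $C_2\ge1$. Put $z=4C_2d^\zeta$, and let $\mathcal G$ be the event that all these sums are at most $z$. Each of them is a sum of $N$ independent variables with values in $[0,1]$. Using $e^t\le1+2t$ on $[0,1]$ and Markov's inequality, we get $\PP(\mathcal G^c)\le de^{-z/2}\to0$.

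On $\mathcal G$, Lemma \ref{L3} allows us to take $B=Cd^w$ in each of the three cases. By Lemma \ref{L4}(iii),
$$\TV(\mathsf Q_\iota^n,P_{r_\omega}^n)^2\le Cn\delta^4\le Cd^{1+\zeta-2\beta}\longrightarrow0,$$
uniformly in $\omega$. Lemma \ref{L5} gives the result. \qed

\subsection{Proof of Proposition \ref{P4}}\label{A:P4}

For $c_1$ small, $r\in\Sigma(\beta)$ for all $\beta\in[\beta_-,\beta_+]$, and $\sup|r|\le\sigma$. Write $\Lambda=\Lambda_k(t)$. Then $n\,\E r(X_1)^2\le Cc_1^2\Lambda$.

\emph{Case $\Lambda\le4e^4\log(et)$.} We use the i.i.d.\ process, as in \cite{Lep,BL}. For $c_1$ small,
$$\int\Big(\frac{dP_r^n}{dP_0^n}\Big)^2dP_0^n=\big(\E e^{r(X_1)^2/\sigma^2}\big)^n\le e^{Cc_1^2\Lambda}\le et .$$
The Cauchy--Schwarz inequality gives $P_0^n(\mathcal A)\ge0.81/(et)$, which is enough.

\emph{Case $\Lambda>4e^4\log(et)$.} Put $s=t^{2/(\kappa-2)}$. The last inequality in \eqref{Lam} forces $\kappa<4\log(et)$. Since $4s\le\Lambda\le\kappa s$, it follows that $s>e^4$.

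We apply Lemma \ref{L5} with $N=2n$ and with $\iota$ equal to one of the constants $\pm1$, each with probability $1/2$. Let $z=e^{-4}\kappa s\ge\kappa$ and $\mathcal G=\{\|\tau\|^2\le z\}$. By Lemma \ref{L4}(i), $\E\|\tau\|^2\le Cc_1^2\kappa s$. So $\PP(\mathcal G^c)\le0.1$ for $c_1$ small.

Under $\pi$, the product of the signs in a set $S$ has mean $\tau^S$ if $|S|$ is even, and mean zero otherwise. Only sets with $|S|\le\kappa$ therefore contribute. By \eqref{hyper}, \eqref{elem} and $k\le3\kappa/2$, on $\mathcal G$ we have, for $F\in\mathcal P_k^+$,
$$\E_\pi F\le e^k\Big(\sum_{j\le\kappa}\frac{z^j}{j!}\Big)^{1/2}\le e^{3\kappa/2}\Big(\frac{ez}\kappa\Big)^{\kappa/2}=s^{\kappa/2}=ts\le t\Lambda .$$
Since $\sup|r|\le c_1h_{\max}^{\beta_-}$, Lemma \ref{L4}(ii) with $j$ large gives $\mathsf Q_1^n(\mathcal A)\ge0.8$. Hence $\E_\iota\mathsf Q_\iota^n(\mathcal A)\ge0.4$, and Lemma \ref{L5} gives $\PP_0(\mathcal A)\ge0.15/(t\Lambda)$. \qed

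\subsection{Proof of Theorem \ref{T3}}\label{A:T3}

For each triple $(i,j,l)$ of nonnegative integers we define a block of length $N=2^i$. We apply Lemma \ref{L5} with $r=2^{-l}\varphi(2^j(\cdot-x))$, with $\iota\equiv1$, and with
$$\mathcal G=\{\|\tau\|^2\le z\},\qquad z=1\vee10\,\E\|\tau\|^2 .$$
Then $\PP(\mathcal G^c)\le0.1$. By \eqref{hyper} and \eqref{elem}, we can take $B=e^{k+1}z^{k/2}$.

Let $p_{ijl}$ be the probability weights proportional to $\{(i+1)(j+1)(l+1)\}^{-2}$. Concatenate independent blocks whose types are drawn with probabilities proportional to $2^{-i}p_{ijl}$. The mean block length is finite, and we take the stationary version of this regenerative process. The block covering time $1$ then has type $(i,j,l)$ with probability $p_{ijl}$, and the position of time $1$ in that block is uniform.

Given the types and positions of all blocks, the design is i.i.d.\ and any $k$ terms have law $P_0^k$. The same is therefore true unconditionally. The current block and the position within it form a stationary Markov chain that regenerates at the end of each block. This chain is Harris recurrent, and it is aperiodic because blocks of length one occur. Such a chain is absolutely regular (see \cite[Section 3]{Bra}). Hence so is $(Z_i)$, which is a function of the chain.

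Fix $\beta>0$ and $0<\eta<1/(2\beta+1)$. Choose the type so that
$$2n\le2^i<4n,\qquad h=2^{-j}\asymp n^{\eta-1/(2\beta+1)},\qquad\delta=2^{-l}\asymp h^\beta,$$
with $\delta/h^\beta$ small enough for $r$ to belong to $\Sigma(\beta)$. Then $p_{ijl}\ge c(\log n)^{-6}$, and $z\le Cn^{\eta(2\beta+1)}$ by Lemma \ref{L4}(i).

Let $\mathcal A=\{|\hat r_n(x)|\ge\delta/2\}$. Since $\delta\asymp n^{\beta\eta}\rho_n(\beta)$, the hypothesis on $\hat r_n$ gives $P_r^n(\mathcal A)\to1$. By Lemma \ref{L4}(ii), $\mathsf Q_1^n(\mathcal A)\to1$ as well. With probability at least $p_{ijl}/2$, the times $1,\dots,n$ lie in one block of the chosen type. By \eqref{block},
$$\E_0\hat r_n(x)^2\ge c\,\delta^2p_{ijl}\,z^{-k/2}\ge c\,(\log n)^{-6}\,n^{-k\eta(2\beta+1)/2}\rho_n(\beta)^2 .$$
Since $\eta$ is arbitrarily small, the first claim follows. Letting $\beta$ tend to zero gives the second. \qed

\end{document}
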